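\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\R}{\mathbb R}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}[1]{\mathbb{U}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\rev}[1]{\mathrm{Rev}\left[{#1}\right]}

\begin{document}
\title{A tight lower bound on the revenue from independent goods,
  via roots of the equal revenue distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The optimal revenue from a single good is at least $1/e$ times the
  geometric expectation of the buyer's valuation. We ask what replaces
  $1/e$ when an additive buyer has independent valuations for $n$
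  goods. When every geometric expectation equals one, we find the
  smallest possible optimal revenue exactly, for every $n$. It grows as
  $n-\frac12\log^2 n+O(\log n)$, and is guaranteed by pricing the grand
  bundle. The unique worst case is a rescaled $n$th convolution root of
  the equal revenue distribution, for which we prove that no mechanism
  beats bundling. For unequal geometric expectations we give an
  explicit formula for the worst case gap between their sum and the
  optimal revenue. It is asymptotically exact when the gap is large
  compared to the largest geometric expectation.
\end{abstract}

\section{Introduction}
Suppose that a monopolist has $n$ goods to sell to one buyer. The
buyer's valuations $V_1,\ldots,V_n$ are private, positive and
independent, and a set of goods is worth the sum of their valuations.
The seller knows the distributions, and may use any incentive
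compatible and individually rational mechanism.

For one good a posted price is optimal
(Myerson~\cite{myerson}). Tamuz~\cite{tamuz} shows that it earns at
least $1/e$ times the {\em geometric expectation}
$\geo{V}=\exp(\E{\log V})$, with equality only for the equal revenue
distribution. Sivan, Syrgkanis and Tamuz~\cite{sst} extend this bound,
with the same constant, to one good and many buyers. For many goods,
selling separately therefore earns at least $\frac1e\sum_i\geo{V_i}$.
Nothing better holds for correlated valuations, since they may all be
multiples of a single equal revenue variable. How much more does
independence guarantee, and which distribution takes over the role of
the equal revenue distribution?

One expects bundling to help, by the law of large numbers (see
Armstrong~\cite{armstrong}, Bakos and Brynjolfsson~\cite{bakos}).
Worst case guarantees for bundling are given by Chen, Hu and
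Perakis~\cite{chen} in terms of means and variances. Van Eck, Kleer and
van Leeuwaarden~\cite{vaneck} fix the mean and the mean absolute
deviation, and find the worst case revenue per good in the limit of
many independent goods. Che and Zhong~\cite{che} solve worst case
problems with moment conditions for any number of goods, but do not
impose independence.

An exact answer for independent goods faces two obstacles. The set of
product distributions is not convex, and to prove tightness one must
find an optimal mechanism for $n$ goods. Such mechanisms can be very
complicated (Daskalakis, Deckelbaum and Tzamos~\cite{ddt}), and much of
the literature instead approximates them by simple ones; see Hart and
Nisan~\cite{hartnisan}, Babaioff et al.~\cite{bilw}, and, for recent
constants, Huang~\cite{huang} and Giannakopoulos and Hahn~\cite{gh}.

Our answer rests on the classical fact that the equal revenue
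distribution is infinitely divisible (Steutel~\cite{steutel},
Thorin~\cite{thorin}). Let $R_{1/n}$ be the random variable whose $n$
independent copies add up to an equal revenue variable with revenue
one. We show that if $\geo{V_i}=1$ for all $i$, then the optimal
revenue from pricing the bundle of all the goods is at least
\begin{align*}
  \frac{1}{\geo{R_{1/n}}}=n-\tfrac12\log^2 n+O(\log n).
\end{align*}
The left hand side is $1/e$ when $n=1$. Thus independence reduces the
worst case loss from $(1-1/e)n$ to about $\frac12\log^2 n$. The
valuations need not be identically distributed or regular, and need not
have finite means.

For every $n$ this bound is tight, even if the seller can use arbitrary
menus of lotteries, and it is attained only by i.i.d.\ multiples of
$R_{1/n}$. To prove this we show that when an equal revenue valuation
is split into independent convolution powers, equal or not, the seller
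gains nothing from being able to sell the pieces as different goods.

Finally, we consider arbitrary geometric expectations
$g_1\geq\cdots\geq g_n$. We show that the largest possible gap between
$\sum_i g_i$ and the optimal revenue is
\begin{align*}
  (1+o(1))\int_0^\infty\max_k\, g_k(\log k-r)^+\,dr,
\end{align*}
where $o(1)$ tends to zero as the ratio between the integral and $g_1$
tends to infinity.

\section{Definitions and results}
Throughout, $V=(V_1,\ldots,V_n)$ is a vector of independent positive
random variables with $\E{|\log V_i|}<\infty$. A {\em mechanism}
consists of measurable maps $q:\R_+^n\to[0,1]^n$ and $t:\R_+^n\to\R$,
the allocation and the payment. We require that the buyer's utility
$u(v)=q(v)\cdot v-t(v)$ is non-negative, and that
\begin{align}
  \label{eq:ic}
  u(v')\geq u(v)+q(v)\cdot(v'-v)\qquad\text{for all }v,v'.
\end{align}
This is incentive compatibility. It implies that $u$ is convex and
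Lipschitz, that $\nabla u=q$ almost everywhere, and that $t\geq t(0)$.
We denote by $\rev{V}$ the supremum of $\E{t(V)}$ over all mechanisms.
As in~\cite{tamuz}, the revenue from a single good with valuation $X$
is $\uu{X}=\sup_p p\,\P{X>p}$. Pricing the grand bundle shows that
$\rev{V}\geq\uu{\sum_iV_i}$.

Let $R_1$ have the equal revenue distribution: $\P{R_1>p}=1/p$ for
$p\geq1$. Define $L$, $\phi$ and $\ell$ by
\begin{align*}
  L(s)=\E{e^{-sR_1}}=\frac{e^{-s}}{\phi(s)}=e^{-s-\ell(s)}.
\end{align*}
If $\uu{X}\leq c$ then $X$ is stochastically dominated by $cR_1$, and
so
\begin{align}
  \label{eq:domination}
  \uu{X}\leq c\quad\Longrightarrow\quad\E{e^{-sX}}\geq L(cs)
  \quad\text{for all }s\geq0.
\end{align}
(Bundle revenue is also used to control exponentially weighted tails
in~\cite{gh}.) The geometric expectation can be read off the Laplace
transform as well. By Frullani's integral and Fubini's theorem, if
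$\E{|\log X|}<\infty$ then
\begin{align}
  \label{eq:frullani}
  \log\geo{X}=\int_0^\infty\left(e^{-s}-\E{e^{-sX}}\right)\frac{ds}{s}.
\end{align}

We need some standard facts on Laplace transforms. A smooth function
$H$ on $(0,\infty)^n$ is {\em completely monotone} if
$(-1)^{|\nu|}\partial^\nu H\geq0$ for every multi-index $\nu$.
Equivalently, it is the Laplace transform of a non-negative measure on
$\R_+^n$~\cite[Chapter 4]{bochner}. Products and convergent mixtures of
such functions are completely monotone. A {\em Stieltjes function} is
one of the form $a/s+b+\int_{(0,\infty)}(s+y)^{-1}\sigma(dy)$, with
$a,b,\sigma\geq0$. If $\psi\not\equiv0$ is a Stieltjes function, then
the following hold~\cite[Chapters 3 and 7]{ssv}:
\begin{enumerate}
\item[(i)] $\psi^\alpha$ is a Stieltjes function for $0<\alpha\leq1$;
\item[(ii)] $(1/\psi)'$ is completely monotone, and so is
  $(1/\psi+y)^{-\gamma}$ for all $y\geq0$ and $\gamma>0$.
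\end{enumerate}
These facts apply to $\psi=1/\phi$, since
\begin{align*}
  \frac{1}{\phi(s)}=\int_0^\infty\frac{e^{-sx}}{(1+x)^2}\,dx
  =\int_0^\infty\frac{ye^{-y}}{s+y}\,dy.
\end{align*}
For $0<\alpha\leq1$ the Stieltjes function $\phi^{-\alpha}$ tends to
$1$ at zero and to $0$ at infinity. It is therefore the Laplace
transform of a probability density on $(0,\infty)$, namely
$\int e^{-xy}\sigma(dy)$. Shifting by $\alpha$, we obtain a random
variable $R_\alpha>\alpha$ that has a density and satisfies
\begin{align*}
  \E{e^{-sR_\alpha}}=L(s)^\alpha.
\end{align*}
It is stochastically dominated by $R_1$, so
$\E{|\log R_\alpha|}<\infty$.

Integration by parts gives $sL'(s)=L(s)-e^{-s}$, that is,
\begin{align}
  \label{eq:ode}
  \frac{sL'(s)}{L(s)}=1-\phi(s),
  \qquad\text{or}\qquad \phi(s)=1+s+s\ell'(s).
\end{align}
Since $e^{-\ell}$ is the Laplace transform of $R_1-1$, the function
$\ell$ is increasing and strictly concave, with $\ell(0)=0$. Moreover,
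\begin{align}
  \label{eq:ell}
  \ell'(s)\leq\frac1s,\qquad
  \ell(s)=\log s+O(1/s)\ \text{ for }s\geq1,\qquad
  \ell(s)=O(\sqrt s)\ \text{ for }s\leq1.
\end{align}
The first estimate holds because $\phi$ is positive and concave. The
second follows from the first and Eq.~\ref{eq:ode}, and the third from
$1-e^{-z}\leq\sqrt z$ and $\E{\sqrt{R_1}}<\infty$.

The constant that replaces $1/e$ is
\begin{align*}
  \kappa(\beta)=\frac{\beta}{\geo{R_\beta}}
  =\exp\left(-\int_0^\infty e^{-s}
    \left(1-e^{-\beta\ell(s/\beta)}\right)\frac{ds}{s}\right),
  \qquad 0<\beta\leq1.
\end{align*}
The second expression is Eq.~\ref{eq:frullani} applied to
$R_\beta/\beta$. We have $\kappa(1)=1/e$, and $\kappa$ is strictly
decreasing because $\ell$ is strictly concave. Using
$z-z^2/2\leq1-e^{-z}\leq z$ and Eq.~\ref{eq:ell} we get, as
$\beta\to0$,
\begin{align*}
  -\log\kappa(\beta)=\beta\int_0^\infty e^{-\beta s}\ell(s)\frac{ds}{s}
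  +O\left(\beta^2\log^3(1/\beta)\right),
\end{align*}
and hence
\begin{align}
  \label{eq:kappa}
  \kappa(\beta)=1-\tfrac12\beta\log^2(1/\beta)
  +O\left(\beta\log(1/\beta)\right).
\end{align}

We begin with the lower bound.

\begin{theorem}
  \label{thm:lower}
  Let $V_1,\ldots,V_n$ be independent, let $g_i=\geo{V_i}$, and let
  $\beta=\max_ig_i/\sum_ig_i$. Then
  \begin{align*}
    \uu{V_1+\cdots+V_n}\geq\kappa(\beta)\sum_ig_i,
  \end{align*}
  with equality if and only if there is a $c>0$ such that every $V_i$
  is distributed as $cR_{1/n}$.
\end{theorem}
\begin{proof}
  We may assume that the left hand side is finite, and rescale so that
  it equals $1$. Let $L_i(s)=\E{e^{-sV_i}}$. By independence and
  Eq.~\ref{eq:domination}, $\prod_iL_i\geq L$.

  Put $g_*=\max_ig_i$, $w_i=g_i/\sum_jg_j$ and $\tau_i=g_*/g_i\geq1$,
  so that $w_i\tau_i=\beta$. By Jensen's inequality and the weighted
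  inequality of arithmetic and geometric means,
  \begin{align}
    \label{eq:chain}
    \sum_iw_iL_i(\tau_is)\geq\sum_iw_iL_i(s)^{\tau_i}
    \geq\prod_iL_i(s)^{\beta}\geq L(s)^\beta.
  \end{align}
  Each $\tau_iV_i$ has geometric expectation $g_*$, so
  Eq.~\ref{eq:frullani} gives
  \begin{align*}
    \log g_*=\int_0^\infty\Big(e^{-s}-\sum_iw_iL_i(\tau_is)\Big)\frac{ds}{s}
    \leq\int_0^\infty\Big(e^{-s}-L(s)^\beta\Big)\frac{ds}{s}
    =\log\geo{R_\beta}.
  \end{align*}
  Thus $\sum_ig_i=g_*/\beta\leq1/\kappa(\beta)$, as claimed.

  If equality holds then, by continuity, all three inequalities in
  Eq.~\ref{eq:chain} are equalities for every $s$. Hence
  $L_i(\tau_is)=L_i(s)^{\tau_i}=L(s)^\beta$ for each $i$. In
  particular $\tau_iV_i$ is distributed as $R_\beta$ and is not
  constant, so equality in Jensen's inequality forces $\tau_i=1$.
  Therefore $\beta=1/n$, and each $V_i$ is distributed as $R_{1/n}$.
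  Conversely, for these valuations the sum is distributed as $R_1$,
  and both sides equal $1$.
\end{proof}

Theorem~\ref{thm:lower} leaves open the possibility that some other
mechanism has a better guarantee. The next theorem rules this out. Its
proof constructs a convex dominance certificate of the kind used
in~\cite{ddt}; what is new is that the certificate is found on the side
of Laplace transforms. The truncation in the last step amounts to adding
an expensive grand bundle to the menu, a device that also appears
in~\cite{huang}.

\begin{theorem}
  \label{thm:roots}
  Let $\alpha_1,\ldots,\alpha_n>0$ sum to $1$, and let $V_1,\ldots,V_n$
  be independent, with $V_i$ distributed as $R_{\alpha_i}$. Then
  $\rev{V}=\uu{V_1+\cdots+V_n}=1$.
\end{theorem}
\begin{proof}
  The sum is distributed as $R_1$, so we only need to show that
  $\rev{V}\leq1$. Write $\alpha=(\alpha_1,\ldots,\alpha_n)$. We will
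  find non-negative measures $M_{ij}$ on $\R_+^n$ such that
  \begin{align}
    \label{eq:certificate}
    \E{f(V)-V\cdot\nabla f(V)}-f(\alpha)
    =\sum_{i<j}\int(\partial_i-\partial_j)^2f\,dM_{ij}
  \end{align}
  for every smooth $f$ on $\R_+^n$ with bounded support. The right hand
  side is non-negative when $f$ is convex, and this will bound the
  revenue.

  \medskip\noindent{\em Step 1: exponentials.}
  Let $f(x)=e^{-s\cdot x}$ with $s\in(0,\infty)^n$, and put
  $z_k=\phi(s_k)$. Then
  $\E{f(V)}=\prod_kL(s_k)^{\alpha_k}=e^{-s\cdot\alpha}\prod_kz_k^{-\alpha_k}$.
  By Eq.~\ref{eq:ode},
  \begin{align*}
    \E{V\cdot\nabla f(V)}
    =\sum_ks_k\frac{\partial}{\partial s_k}\E{f(V)}
    =\Big(1-\sum_k\alpha_kz_k\Big)\E{f(V)}.
  \end{align*}
  The left hand side of Eq.~\ref{eq:certificate} is therefore
  $e^{-s\cdot\alpha}(Q(0)-1)$, where
  \begin{align*}
    Q(y)=\frac{\sum_k\alpha_k(z_k+y)}{\prod_k(z_k+y)^{\alpha_k}}
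  \end{align*}
  is the ratio of an arithmetic mean to a geometric mean. Now
  $Q(y)\to1$ as $y\to\infty$, and
  \begin{align*}
    -Q'(y)&=\prod_k(z_k+y)^{-\alpha_k}
    \left(\sum_i\alpha_i(z_i+y)\sum_j\frac{\alpha_j}{z_j+y}-1\right)\\
    &=\prod_k(z_k+y)^{-\alpha_k}
    \sum_{i<j}\frac{\alpha_i\alpha_j(z_i-z_j)^2}{(z_i+y)(z_j+y)}.
  \end{align*}
  Integrating over $y\geq0$, we find that the left hand side of
  Eq.~\ref{eq:certificate} equals $\sum_{i<j}(s_i-s_j)^2H_{ij}(s)$,
  where
  \begin{align*}
    H_{ij}(s)=\alpha_i\alpha_je^{-s\cdot\alpha}
    \left(\frac{\phi(s_i)-\phi(s_j)}{s_i-s_j}\right)^2
    \int_0^\infty\frac{\prod_k(\phi(s_k)+y)^{-\alpha_k}}
    {(\phi(s_i)+y)(\phi(s_j)+y)}\,dy.
  \end{align*}
  The divided difference equals
  $\int_0^1\phi'(\theta s_i+(1-\theta)s_j)\,d\theta$, which is
  completely monotone in $s$ by (ii). The integrand in $y$ is
  completely monotone in $s$, again by (ii), and is at most
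  $(1+y)^{-3}$. Hence $H_{ij}$ is completely monotone, and is the
  Laplace transform of a non-negative measure $M_{ij}$. Since
  $(\partial_i-\partial_j)^2f=(s_i-s_j)^2f$, this proves
  Eq.~\ref{eq:certificate} for exponentials.

  \medskip\noindent{\em Step 2: approximation.}
  Let $f$ be smooth with bounded support. Substitute $y_i=e^{-x_i}$ and
  write $f(x)=y_1\cdots y_nF(y)$. Then $F$ vanishes near the faces
  $y_i=0$, and so is smooth on $[0,1]^n$. Approximate $F$ by
  polynomials in the $C^2$ norm. This gives linear combinations $f_m$
  of the exponentials of Step 1 such that $f-f_m$ and its derivatives
  of order at most two are bounded by $\eta_me^{-\sum_ix_i}$, with
  $\eta_m\to0$. Since
  $\int e^{-\sum_ix_i}dM_{ij}=H_{ij}(1,\ldots,1)$ is finite,
  Eq.~\ref{eq:certificate} passes to the limit.

  It follows that
  \begin{align}
    \label{eq:convex}
    \E{V\cdot\nabla f(V)-f(V)}\leq-f(\alpha)
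  \end{align}
  for every convex Lipschitz $f$ on $\R_+^n$ with bounded support.
  Indeed, let $Z$ have a smooth density supported in $[1,2]^n$. By
  Eq.~\ref{eq:certificate} the inequality holds for the smooth convex
  functions $f_\delta(x)=\E{f(x+\delta Z)}$. As $\delta\to0$ we have
  $f_\delta\to f$ uniformly and $\nabla f_\delta\to\nabla f$ almost
  everywhere, with uniformly bounded gradients and supports. Since $V$
  has a density, dominated convergence applies.

  \medskip\noindent{\em Step 3: mechanisms.}
  Let $(q,t)$ be a mechanism with utility $u$. For $0<\eps<1$ and
  $K>0$ let
  \begin{align*}
    f(x)=\Big(K+(1-\eps)u(x)-\sum_ix_i\Big)^+.
  \end{align*}
  This function is convex and Lipschitz, and has bounded support since
  $u(x)\leq u(0)+\sum_ix_i$. Almost everywhere,
  $x\cdot\nabla f(x)-f(x)$ equals $(1-\eps)t(x)-K$ where $f>0$, and
  equals $0$ where $f=0$. Also, $f(\alpha)\geq K-1$. Hence
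  Eq.~\ref{eq:convex} gives
  \begin{align*}
    (1-\eps)\,\E{t(V)\mathbf 1_{\{f(V)>0\}}}\leq1-K\,\P{f(V)=0}\leq1.
  \end{align*}
  As $K\to\infty$ the events $\{f(V)>0\}$ increase to the whole space.
  Since $t$ is bounded below, $(1-\eps)\E{t(V)}\leq1$. Letting
  $\eps\to0$ completes the proof.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:roots} and Eq.~\ref{eq:kappa}
together give the exact worst case.

\begin{corollary}
  \label{cor:exact}
  Let $V_1,\ldots,V_n$ be independent, with $\geo{V_i}=1$ for all $i$.
  Then
  \begin{align*}
    \rev{V}\geq\frac{1}{\geo{R_{1/n}}}=n-\tfrac12\log^2n+O(\log n),
  \end{align*}
  with equality if and only if every $V_i$ is distributed as
  $R_{1/n}/\geo{R_{1/n}}$.
\end{corollary}

The same distribution is extremal for every power mean
$\E{X^p}^{1/p}$ with $p<1$ and $p\neq0$. Up to a positive constant,
$x^p$ equals $\int_0^\infty(1-e^{-sx})s^{-1-p}ds$ when $0<p<1$, and
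$\int_0^\infty e^{-sx}s^{-1-p}ds$ when $p<0$. Using these formulas in
place of Eq.~\ref{eq:frullani} shows that the exact bounds in
Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}, and their
equality cases, hold with $\mathbb G$ replaced by the power mean, when
the latter is positive and finite.

\medskip
We now turn to unequal geometric expectations, where
Theorem~\ref{thm:lower} is no longer tight. We will need a second
family of valuations whose optimal revenue is known. The proof of the
following lemma is a flow argument in the style of Cai, Devanur and
Weinberg~\cite{cdw}.

\begin{lemma}
  \label{lem:flow}
  Let $Y_1,\ldots,Y_n\geq1$ be independent, and suppose that
  $\E{Y_i-1}\leq\P{Y_1=\cdots=Y_i=1}$ for every $i$. If $V_i=a_iY_i$
  with $a_i>0$, then $\rev{V}\leq\sum_ia_i$.
\end{lemma}
\begin{proof}
  Fix a mechanism and put $\bar q_i=1-q_i\geq0$. Let $V^{(i)}$ be $V$
  with its first $i$ coordinates replaced by $a_1,\ldots,a_i$. Applying
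  Eq.~\ref{eq:ic} to $v'=V^{(i-1)}$ and $v=V^{(i)}$, and summing, gives
  $u(V)\geq\sum_i(V_i-a_i)q_i(V^{(i)})$. Hence
  \begin{align*}
    t(V)\leq\sum_i\Big(a_i+(V_i-a_i)\bar q_i(V^{(i)})-V_i\bar q_i(V)\Big).
  \end{align*}
  The vector $V^{(i)}$ is independent of $Y_1,\ldots,Y_i$, and equals
  $V$ when these are all $1$. Therefore
  \begin{align*}
    \E{(V_i-a_i)\bar q_i(V^{(i)})}
    \leq a_i\P{Y_1=\cdots=Y_i=1}\E{\bar q_i(V^{(i)})}
    \leq\E{V_i\bar q_i(V)},
  \end{align*}
  and so $\E{t(V)}\leq\sum_ia_i$.
\end{proof}

For $g_1\geq\cdots\geq g_n>0$ let $D(g)$ be the supremum of
$\sum_ig_i-\rev{V}$ over all independent valuations with
$\geo{V_i}=g_i$. Let
\begin{align*}
  h(r)=\max_{1\leq k\leq n}g_k(\log k-r)^+,
  \qquad\Lambda(g)=\int_0^\infty h(r)\,dr.
\end{align*}
For example, $\Lambda(g)=\frac12\log^2n$ when all $g_k$ equal $1$, and
$\Lambda(g)\sim\frac14\log\log n$ when $g_k=(1+\log k)^{-2}$.

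\begin{theorem}
  \label{thm:profile}
  For every $\eps>0$ there is a constant $C_\eps$ such that, for all
  $n$ and all $g_1\geq\cdots\geq g_n>0$,
  \begin{align*}
    |D(g)-\Lambda(g)|\leq\eps\Lambda(g)+C_\eps g_1.
  \end{align*}
\end{theorem}
\begin{proof}
  Write $D=D(g)$ and $\Lambda=\Lambda(g)$. Since $h$ is
  $g_1$-Lipschitz, $\Lambda\geq h(0)^2/(2g_1)$, and so
  $h(0)\leq\eta\Lambda+g_1/\eta$ for every $\eta>0$. It therefore
  suffices to show that for $0<\eps<1$
  \begin{align}
    \label{eq:goal}
    \frac{1-\eps}{1+\eps}\,\Lambda-Ch(0)\ \leq\ D\ \leq\
    (1+\eps)^2\Lambda+C\big(h(0)+g_1\big),
  \end{align}
  with $C$ depending only on $\eps$.

  \medskip\noindent{\em The upper bound.}
  Let $\geo{V_i}=g_i$, and assume, as we may, that $\rev{V}$ is finite.
  For $x\in\R_+^n$ let
  \begin{align*}
    \rho(x)=\sup\Big\{\sum_j\uu{x^j\cdot V}\ :\
    x=x^1+\cdots+x^J,\ \ x^j\in\R_+^n,\ \ J\geq1\Big\}.
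  \end{align*}
  If $\sum_jx^j=\mathbf 1=(1,\ldots,1)$, the seller can offer each
  fractional package $x^j$ at its own price, and let the buyer take any
  set of packages. Hence $\rho(\mathbf 1)\leq\rev{V}$. The function
  $\rho$ is non-negative, superadditive and homogeneous of degree one,
  and so it is finite and concave. Let $a$ be a supergradient of $\rho$
  at $\mathbf 1$. By homogeneity,
  \begin{align*}
    \sum_ia_i=\rho(\mathbf 1)\leq\rev{V}
    \qquad\text{and}\qquad
    \uu{x\cdot V}\leq\rho(x)\leq a\cdot x\quad\text{for all }x\in\R_+^n.
  \end{align*}
  In particular $a_i\geq\uu{V_i}>0$. Put $Y_i=V_i/a_i$. Then
  $a_i=g_ie^{-\E{\log Y_i}}$, so
  \begin{align}
    \label{eq:loss}
    \sum_ig_i-\rev{V}\leq\sum_i(g_i-a_i)\leq\sum_ig_i\E{\log Y_i}.
  \end{align}
  Let $\mu_i(z)=-\log\E{e^{-z(Y_i-1)}}$, a concave function of
  $z\geq0$. For every $(z_1,\ldots,z_n)\in\R_+^n$ we have
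  $\uu{\sum_iz_iY_i}\leq\sum_iz_i$, and so, by
  Eq.~\ref{eq:domination},
  \begin{align}
    \label{eq:budget}
    \sum_i\mu_i(z_i)\leq\ell\Big(\sum_iz_i\Big).
  \end{align}

  Let $b=1+\log\sum_{k=1}^\infty k^{-1-\eps}$ and
  $c_i=e^{1-b}i^{-1-\eps}$, so that $\sum_ic_i\leq1$. Define
  $m_i(s)=\max_{0\leq z\leq c_is}\mu_i(z)$. Each $m_i$ is continuous,
  non-decreasing and concave, with $m_i(0)=0$, and
  Eq.~\ref{eq:budget} gives $\sum_im_i\leq\ell$. By
  Eq.~\ref{eq:frullani},
  \begin{align*}
    \E{\log Y_i}=\int_0^\infty e^{-z}\left(1-e^{-\mu_i(z)}\right)\frac{dz}{z}
    \leq\int_0^\infty e^{-z}m_i(z/c_i)\frac{dz}{z}.
  \end{align*}
  For $z\geq1$ concavity gives $m_i(z/c_i)\leq zm_i(1/c_i)$. This range
  thus contributes at most
  $m_i(1/c_i)\leq\int_1^em_i(z/c_i)\,dz/z$, and so
  \begin{align*}
    \E{\log Y_i}\leq\int_0^{e/c_i}m_i(s)\frac{ds}{s}
    =\int_0^\infty\big((1+\eps)\log i+b-\log s\big)^+\,dm_i(s).
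  \end{align*}
  Let $B(s)=\max_kg_k((1+\eps)\log k+b-\log s)^+$. Since $B$ is
  non-negative and non-increasing, and $\sum_im_i\leq\ell$,
  \begin{align*}
    \sum_ig_i\E{\log Y_i}\leq\int_0^\infty B\,d\Big(\sum_im_i\Big)
    \leq\int_0^\infty B\,d\ell.
  \end{align*}
  By $\ell'(s)\leq1/s$, the range $s\geq e^b$ contributes at most
  $(1+\eps)^2\Lambda$. For $s\leq e^b$ we have
  $B(s)\leq2h(0)+g_1(b-\log s)$, so this range contributes at most
  \begin{align*}
    2h(0)\,\ell(e^b)+g_1\int_0^{e^b}\ell(s)\frac{ds}{s}.
  \end{align*}
  The last integral is finite by Eq.~\ref{eq:ell}. With
  Eq.~\ref{eq:loss}, this proves the upper bound in Eq.~\ref{eq:goal}.

  \medskip\noindent{\em The lower bound.}
  Choose $d>0$, depending only on $\eps$, so large that
  $2e^{-d}\leq\eps$ and
  \begin{align}
    \label{eq:linear}
    N\left(1-\exp\big(-(1-e^{-1/N})z\big)\right)\geq(1-\eps)z
    \quad\text{for }N\geq e^d,\ \ 0\leq z\leq\log N.
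  \end{align}
  Put $r_j=(1+\eps)j+2d$ for $j=1,2,\ldots$. For each $j$ with
  $r_j<\log n$, let $k_j$ attain the maximum in $h(r_j)$. Then
  $\log k_j>r_j$. The sequence $k_j$ is non-decreasing, because for
  $k'<k$ the ratio $(\log k'-r)/(\log k-r)$ is strictly decreasing in
  $r<\log k'$. Let $N_j=\lceil k_je^{-\eps j-d}\rceil$. Then
  $e^{j+d}\leq N_j\leq2k_je^{-\eps j-d}$, and so
  \begin{align*}
    N_1+\cdots+N_j\leq2k_je^{-d}/\eps\leq k_j.
  \end{align*}
  We can therefore split an initial segment of the goods into
  consecutive blocks of sizes $N_1,N_2,\ldots$, and every good $i$ in
  block $j$ has $g_i\geq g_{k_j}$.

  For $i$ in block $j$ let $Y_i=1$ with probability $e^{-1/N_j}$, and
  $Y_i=N_je^{-j}>1$ otherwise, independently. For goods in no block let
  $Y_i=1$. If $i$ is in block $j$ then
  \begin{align*}
    \E{Y_i-1}\leq e^{-j}\leq\P{Y_1=\cdots=Y_i=1},
  \end{align*}
  so Lemma~\ref{lem:flow} applies. Take $a_i=g_i/\geo{Y_i}$, so that
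  $V_i=a_iY_i$ has geometric expectation $g_i$. In block $j$ we have
  $\E{\log Y_i}=(1-e^{-1/N_j})(\log N_j-j)$, where
  $\log N_j-j\geq\log k_j-r_j$. By the lemma and Eq.~\ref{eq:linear},
  \begin{align*}
    D\geq\sum_ig_i\left(1-e^{-\E{\log Y_i}}\right)
    \geq(1-\eps)\sum_jg_{k_j}(\log k_j-r_j)
    =(1-\eps)\sum_{j=1}^\infty h(r_j).
  \end{align*}
  Since $h$ is non-increasing,
  \begin{align*}
    (1+\eps)\sum_{j=1}^\infty h(r_j)\geq\int_{r_1}^\infty h(r)\,dr
    \geq\Lambda-r_1h(0).
  \end{align*}
  This proves the lower bound in Eq.~\ref{eq:goal}.
\end{proof}

\section{Open questions}
Corollary~\ref{cor:exact} determines $D(g)$ exactly when the geometric
expectations are equal, while Theorem~\ref{thm:profile} is only
asymptotic. We do not know the exact value, or the extremal
distributions, even for two goods with $g_1\neq g_2$.

Our seller chooses the mechanism knowing the distributions. Suppose
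instead that the seller knows only that the valuations are independent,
with geometric expectation one. For one good nothing is lost: the
random price $R_1/e$ earns $\frac1e\E{(1+\log V)^+}\geq1/e$. For more
goods the minimax theorem does not apply directly, since a mixture of
product distributions need not be a product distribution. It would be
interesting to know whether such a seller can still guarantee
$n-(\frac12+o(1))\log^2n$.

\end{document}
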